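# THE GENERALIZED REGULARIZATION PROXIMAL POINT METHOD WITHOUT THE INCLUSION $A^{-1}(0)\subset \mathrm{Fix}(T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Moroşanu proved strong convergence of the method $x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n)$ when the nonexpansive map $T$ fixes every zero of the maximal monotone operator $A$. We keep their other hypotheses and drop this one. A necessary and sufficient condition for convergence, and a formula for the limit, are obtained in two settings: when $T$ fixes at least one zero of $A$, and when $T$ is an arbitrary nonexpansive map and $(\gamma_n)$ satisfies a domination condition, which is shown to be sharp. The criterion involves only the data and two asymptotic averages of the weights, unless $(\alpha_n)$ is negligible on average compared with $(\gamma_n)$. In that case it is a weak asymptotic regularity condition, which is automatic if $\limsup\gamma_n<1$.

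*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone operator, regularization method, nonexpansive map, hierarchical variational inequality, strong convergence.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_K$ for the projection onto a nonempty closed convex set $K$. Let $T:H\to H$ be nonexpansive, that is, $1$-Lipschitz. Let $A:D(A)\subset H\to2^H$ be maximal monotone: $\langle x-x',y-y'\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$, and no proper extension of $A$ has this property. Its resolvents $J_\beta=(I+\beta A)^{-1}$, $\beta>0$, are nonexpansive self-maps of $H$. We put

$$F=A^{-1}(0),\qquad C=F\cap\mathrm{Fix}(T),$$

and always assume that $F\neq\emptyset$.

The proximal point algorithm of Martinet [13] and Rockafellar [16] approximates a point of $F$, but in general only weakly [6]. Strong convergence can be obtained by pulling the iterates towards an anchor $u\in H$. This is done in the algorithm of Kamimura and Takahashi [7] and Xu [20], and in the regularization method of Lehdili and Moudafi [10] and Xu [21]. Boikanyo and Moroşanu [1] extended the latter to

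$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n),\qquad n\ge0,\tag{1}$$

where $u,x_0\in H$, $\alpha_n,\lambda_n,\gamma_n\in[0,1]$ and $\alpha_n+\lambda_n+\gamma_n=1$. In [2, Theorem 6], following ideas of Wang and Cui [19], they proved that $x_n\to P_Fu$ if $F\subset\mathrm{Fix}(T)$ and

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\beta_n\ge\beta>0,\quad\text{and either }\sum\|e_n\|<\infty\text{ or }\|e_n\|=o(\alpha_n).\tag{H}$$

Under the inclusion $F\subset\mathrm{Fix}(T)$, the map $T$ has no effect on the limit. Without it, sufficient conditions for convergence are known for related schemes. Common solutions are approximated, for instance, in [18]. For $A=0$ and $C\ne\emptyset$, Kanzow and Shehu [8] assume $\liminf\lambda_n\gamma_n>0$, and Dumitru and Leuştean [5] assume $\|x_n-Tx_n\|\to0$. When $C$ may be empty, the closest work concerns hierarchical fixed point problems: see Maingé and Moudafi [11], Cianciaruso, Marino, Muglia and Yao [4], and Marino and Xu [12]. It is known from this literature that the limit depends on the ratio of the two weight sequences. Typically that ratio is assumed to have a limit, and the increments of the weights are restricted.

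Our aim is to decide, for given data and given parameters satisfying (H), whether (1) converges. We treat the case $C\neq\emptyset$, and also the case of an arbitrary nonexpansive $T$ under the domination condition

$$\frac{\gamma_n}{\beta_n}\to0\qquad\text{and}\qquad\Gamma:=\sup\Big\{\sum_{k=m}^n\gamma_k:\ m\le n,\ \sum_{k=m}^n\alpha_k\le1\Big\}<\infty.\tag{D}$$

The criterion is Theorem 6, which contains [2, Theorem 6]. It requires neither a limit of $\gamma_n/\alpha_n$ nor any condition on increments, and it also shows that weak convergence implies strong convergence in both settings. Theorem 8 shows that (D) cannot be weakened when $T$ is arbitrary.

## 2. PRELIMINARY RESULTS

Condition (H) is assumed from now on. Set $\tau_n=\alpha_n+\gamma_n$. A *block* is a finite set of consecutive nonnegative integers, and we use interval notation for blocks. For a real sequence $(c_n)$ and a block $Q$, let $c(Q)=\sum_{k\in Q}c_k$. A sequence of blocks $(Q_j)$ is *receding* if $\min Q_j\to\infty$. It is *short* if it is receding and $\sup_j\alpha(Q_j)<\infty$.

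Let $\Theta\subset[0,1]$ be the set of all limits of $\alpha(Q_j)/\tau(Q_j)$ along receding sequences with $\inf_j\tau(Q_j)>0$. This set is nonempty because $\sum\alpha_n=\infty$. Define

$$\theta_-=\inf\Theta,\qquad\theta_+=\sup\Theta.$$

For example, $\theta_-=\theta_+=\theta$ if $\alpha_n/\tau_n\to\theta$. By passing to subsequences one sees that every receding sequence with $\tau(Q_j)$ bounded satisfies

$$\theta_-\tau(Q_j)-o(1)\le\alpha(Q_j)\le\theta_+\tau(Q_j)+o(1).\tag{2}$$

For $\theta\in[0,1]$ consider the variational inequality

$$z\in F,\qquad\langle\theta(u-z)+(1-\theta)(Tz-z),\,q-z\rangle\le0\quad\text{for all }q\in F.\tag{$V_\theta$}$$

It is equivalent to $z=P_F(\theta u+(1-\theta)Tz)$. For $\theta>0$ it therefore has exactly one solution $z_\theta$, by the contraction principle.

The first lemma is a variant of a lemma of Xu [20], with a block hypothesis of the kind used by Kushner and Clark [9].

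**Lemma 1.** *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+c_n$. If $\limsup_jc(Q_j)\le0$ for every short sequence $(Q_j)$, then $s_n\to0$.*

*Proof.* Suppose not. If $(s_n)$ is bounded, choose $n_j\to\infty$ with $s_{n_j}\to\limsup s_n>0$. Otherwise choose $n_j\to\infty$ with $s_{n_j}=\max_{k\le n_j}s_k\to\infty$. For large $j$, let $m_j$ be the largest $m<n_j$ such that $s_m\le s_{n_j}/2$ or $\alpha([m,n_j))\ge1$. The blocks $Q_j=[m_j,n_j)$ satisfy $\alpha(Q_j)\le2$. Hence $m_j\to\infty$ and $(Q_j)$ is short. Summation gives

$$c(Q_j)\ge s_{n_j}-s_{m_j}+\sum_{k\in Q_j}\alpha_ks_k.$$

If $s_{m_j}\le s_{n_j}/2$, the right side is at least $s_{n_j}/2$. Otherwise $\alpha(Q_j)\ge1$ and $s_k>s_{n_j}/2$ on $Q_j$. Since $s_{m_j}\le s_{n_j}+o(1)$, the right side is then at least $s_{n_j}/2-o(1)$. This contradicts the hypothesis. $\square$

**Lemma 2.** (i) *If $\Gamma<\infty$, then $\gamma(Q)\le\Gamma(2\alpha(Q)+1)$ for every block $Q$, and $\theta_+>0$.*

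(ii) *If $\Gamma=\infty$, there is a short sequence with $\gamma(Q_j)\to\infty$.*

(iii) *If $\theta_->0$, then (D) holds.*

*Proof.* (i) Cut $Q$, from left to right, into maximal blocks of $\alpha$-sum at most $1$. Two consecutive pieces have total $\alpha$-sum greater than $1$, so there are at most $2\alpha(Q)+1$ pieces. Blocks with $1\le\alpha(Q)\le2$ now give $\theta_+\ge1/(2+5\Gamma)$.

(ii) Take a block with $\alpha$-sum at most $1$ and $\gamma$-sum at least $2j$, and delete its elements smaller than $j$.

(iii) If $\Gamma=\infty$, then $0\in\Theta$ by (ii). If $\gamma_n\not\to0$, one-point blocks give $0\in\Theta$. So $\theta_->0$ forces $\Gamma<\infty$ and $\gamma_n\to0$. $\square$

Part (i) of the next lemma is the standard demiclosedness property of maximal monotone operators, see [14]. The other two parts are elementary.

**Lemma 3.** (i) *If $y_j\in Av_j$, $v_j\rightharpoonup v$ and $y_j\to0$, then $v\in F$.*

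(ii) *Let $Tp=p$. If $v_j\rightharpoonup v$, $Tv_j\rightharpoonup v$ and $\|v_j-p\|^2-\|Tv_j-p\|^2\to0$, then $Tv=v$.*

(iii) *If $C\neq\emptyset$, every solution of $(V_0)$ belongs to $C$.*

*Proof.* (ii) We have

$$\|Tv_j-v\|^2-\|v_j-v\|^2=\|Tv_j-p\|^2-\|v_j-p\|^2+2\langle Tv_j-v_j,p-v\rangle\to0.$$

On the other hand, $\|v_j-v\|^2\ge\|Tv_j-Tv\|^2=\|Tv_j-v\|^2+\|v-Tv\|^2+o(1)$. Hence $Tv=v$.

(iii) Let $z$ solve $(V_0)$ and let $p\in C$. Expanding $\|Tz-p\|^2\le\|z-p\|^2$ gives $\|Tz-z\|^2\le2\langle Tz-z,p-z\rangle\le0$. $\square$

In the remaining two lemmas we assume that $e_n=0$ for all $n$, and that (D) holds or $C\ne\emptyset$. We write

$$w_n=\alpha_nu+\lambda_nx_n+\gamma_nTx_n,\qquad r_n=\|w_n-x_{n+1}\|,\qquad g_n(q)=\alpha_n(u-q)+\gamma_n(Tq-q).$$

Then $(w_n-x_{n+1})/\beta_n\in Ax_{n+1}$, so monotonicity yields

$$\langle w_n-x_{n+1},x_{n+1}-q\rangle\ge0\qquad(q\in F).\tag{3}$$

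The definition of $w_n$ also gives

$$\|Tx_n-x_{n+1}\|\le r_n+\alpha_n\|Tx_n-u\|+\lambda_n\|Tx_n-x_n\|.\tag{4}$$

Inequality (5) below adapts [2, (9)] to zeros that need not be fixed by $T$.

**Lemma 4.** *The sequence $(x_n)$ is bounded. For each $q\in F$ there is a constant $M_q$ such that*

$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+2\langle g_n(q),x_{n+1}-q\rangle,\tag{5}$$

$$\|x_{n+1}-q\|^2+r_n^2\le\|x_n-q\|^2+M_q(\alpha_n+\gamma_n\|Tx_n-x_n\|).\tag{6}$$

*For each $q\in C$,*

$$\|x_{n+1}-q\|^2+d_n(q)\le\|x_n-q\|^2+\alpha_n\|u-q\|^2,\tag{7}$$

*where $d_n(q)$ is the following sum of three nonnegative terms:*

$$d_n(q)=r_n^2+\lambda_n\gamma_n\|Tx_n-x_n\|^2+\gamma_n\big(\|x_n-q\|^2-\|Tx_n-q\|^2\big).$$

*Proof.* For $q\in F$ we have $w_n-q-g_n(q)=\lambda_n(x_n-q)+\gamma_n(Tx_n-Tq)$, so

$$\|w_n-q-g_n(q)\|\le(1-\alpha_n)\|x_n-q\|.\tag{8}$$

Since $\|x_{n+1}-q\|\le\|w_n-q\|$, induction gives

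$$\|x_n-q\|\le\|x_0-q\|+\sum_{k<n}\|g_k(q)\|\,e^{-\alpha((k,n))}.$$

For each integer $i\ge0$, the indices $k<n$ with $i\le\alpha((k,n))<i+1$ form a block of $\alpha$-sum at most $2$. The sum of $\|g_k(q)\|$ over this block is bounded independently of $i$ and $n$. Under (D) this follows from Lemma 2(i), and if $C\neq\emptyset$ we choose $q\in C$. As $\sum e^{-i}<\infty$, the sequence $(x_n)$ is bounded.

By (3) and (8),

$$\|x_{n+1}-q\|^2\le\langle w_n-q,x_{n+1}-q\rangle\le\tfrac{1-\alpha_n}{2}\big(\|x_n-q\|^2+\|x_{n+1}-q\|^2\big)+\langle g_n(q),x_{n+1}-q\rangle,$$

which implies (5). From (3) we also get $\|x_{n+1}-q\|^2+r_n^2\le\|w_n-q\|^2$. Now (6) follows from boundedness and the identity $w_n-x_n=\alpha_n(u-x_n)+\gamma_n(Tx_n-x_n)$. Finally, (7) follows from

$$\|w_n-q\|^2\le\alpha_n\|u-q\|^2+\lambda_n\|x_n-q\|^2+\gamma_n\|Tx_n-q\|^2-\lambda_n\gamma_n\|Tx_n-x_n\|^2.\qquad\square$$

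As in the ODE method of stochastic approximation [9], we now use the weights as time steps. Let $(\sigma,K)$ be either $(\tau,F)$, if (D) holds, or $(\alpha,C)$, if $C\neq\emptyset$. Fix a separable closed subspace $H_0$ that contains every $x_n$ and the point $P_Ku$. Given integers $m_j\to\infty$ and $t\ge0$, let $k_j(t)$ be the unique $k\ge m_j$ such that

$$\sigma([m_j,k))\le t<\sigma([m_j,k]),$$

and put $X_j(t)=x_{k_j(t)+1}$.

**Lemma 5.** *Let $L>0$. Along a subsequence of the indices $j$ the following hold.*

(i) *The limit $\phi_q(t)=\lim_j\|X_j(t)-q\|^2$ exists for all $q\in K\cap H_0$ and $t\in[0,L]$. For all but countably many $t$, all the functions $\phi_q$ are continuous at $t$.*

(ii) *For almost every $t\in[0,L]$, all weak cluster points of $(X_j(t))_j$ belong to $F$.*

*Proof.* For $q\in K$, (6) or (7) gives $\|x_{k+1}-q\|^2+r_k^2\le\|x_k-q\|^2+M'_q\sigma_k$ with a constant $M_q'$. The block $[m_j,k_j(L)]$ has $\sigma$-sum at most $L+1$. Hence the sum of $r_k^2$ over this block and the total variation of $t\mapsto\|X_j(t)-q\|^2$ on $[0,L]$ are bounded uniformly in $j$.

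By Helly's theorem, a uniformly bounded sequence of real functions with uniformly bounded variation has a subsequence converging everywhere to a function of bounded variation. A diagonal argument therefore proves (i) for $q$ in a countable dense subset of $K\cap H_0$. The function $q\mapsto\|X_j(t)-q\|^2$ is Lipschitz on bounded sets, uniformly in $j$ and $t$, so (i) extends to all of $K\cap H_0$.

Since $\sigma_k/\beta_k^2\to0$, we have

$$\int_0^L\Big(\frac{r_{k_j(t)}}{\beta_{k_j(t)}}\Big)^2dt\le\Big(\sup_{k\ge m_j}\frac{\sigma_k}{\beta_k^2}\Big)\sum_{k=m_j}^{k_j(L)}r_k^2\to0.$$

Along a further subsequence the integrand tends to $0$ almost everywhere, and Lemma 3(i) gives (ii). $\square$

## 3. MAIN RESULT

**Theorem 6.** *Let $A$ be maximal monotone with $F\neq\emptyset$, let $T:H\to H$ be nonexpansive, and let $(x_n)$ be generated by (1) from $u,x_0\in H$ under (H). Assume that $C\neq\emptyset$ or that (D) holds. Then $(x_n)$ converges weakly if and only if it converges strongly. Moreover:*

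(a) *If $\theta_+>0$, then $(x_n)$ converges if and only if $z_{\theta_+}$ solves $(V_{\theta_-})$. The limit is then $z_{\theta_+}$.*

(b) *If $\theta_+=0$, then $C\neq\emptyset$, and $(x_n)$ converges if and only if*

$$x_{n_j+1}-x_{n_j}\rightharpoonup0\quad\text{whenever }n_j\to\infty\text{ and }\gamma_{n_j}\to1.\tag{9}$$

*The limit is then $P_Cu$. In particular, $x_n\to P_Cu$ if $\theta_+=0$ and $\limsup\gamma_n<1$.*

(c) *If $P_Fu\in\mathrm{Fix}(T)$, then $x_n\to P_Fu$, whatever the values of $\theta_\pm$.*

*Proof.* Let $(v_n)$ be generated by (1) without errors. Then $\|x_{n+1}-v_{n+1}\|\le(1-\alpha_n)\|x_n-v_n\|+\|e_n\|$, so $x_n-v_n\to0$ by Lemma 1. We may therefore assume $e_n=0$.

By (5) and Lemma 1, $(x_n)$ converges strongly to a point $z\in F$ provided that, for every short sequence $(Q_j)$,

$$\limsup_{j\to\infty}S_j\le0,\qquad\text{where }S_j=\sum_{k\in Q_j}\langle g_k(z),x_{k+1}-z\rangle.\tag{10}$$

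**Weak convergence implies strong convergence.** Let $x_n\rightharpoonup z$. Lemma 5(ii) shows that $z\in F$. Both $\langle u-z,x_{k+1}-z\rangle$ and $\langle Tz-z,x_{k+1}-z\rangle$ tend to $0$. Hence (10) holds if $Tz=z$, and by Lemma 2(i) it also holds if $\Gamma<\infty$.

It remains to show that $Tz=z$ when $\Gamma=\infty$. In that case there is a point $p\in C$, and there is a short sequence with $\gamma(Q_j)\to\infty$. The sums $\sum_{k\in Q_j}d_k(p)$ are bounded by (7). So we can choose $k_j\in Q_j$ with $\gamma_{k_j}>0$ and $d_{k_j}(p)/\gamma_{k_j}\to0$. Along $k=k_j$ we obtain

$$r_k\to0,\qquad\lambda_k\|Tx_k-x_k\|\to0,\qquad\|x_k-p\|^2-\|Tx_k-p\|^2\to0.$$

Then $Tx_{k_j}\rightharpoonup z$ by (4), and Lemma 3(ii) gives $Tz=z$.

**Necessity.** Let $x_n\to z$, so that $z\in F$. Condition (9) is then clear. For $q\in F$, (3) gives

$$\|x_{k+1}-q\|^2-\|x_k-q\|^2\le2\langle w_k-x_k,x_{k+1}-q\rangle=2\langle g_k(z),z-q\rangle+o(1)\tau_k.\tag{11}$$

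Take $\theta\in\Theta$ and blocks $Q_j$ defining it. Sum (11) over $Q_j$ and divide by $\tau(Q_j)$. The left side tends to $0$, and we find that $z$ solves $(V_\theta)$. By continuity in $\theta$, it solves $(V_{\theta_-})$ and $(V_{\theta_+})$. This proves necessity in (a).

**Sufficiency.** It is enough to prove $x_n\to z$ in the following three cases.

1. Condition (D) holds, and $z$ solves $(V_{\theta_-})$ and $(V_{\theta_+})$.
2. $z=P_Fu\in\mathrm{Fix}(T)$.
3. $\theta_+=0$, $C\neq\emptyset$, condition (9) holds, and $z=P_Cu$.

Indeed, (c) is Case 2. If $\theta_+=0$, then (D) fails by Lemma 2(i), so $C\neq\emptyset$ and (b) reduces to Case 3. Under (D), part (a) reduces to Case 1. If (D) fails in (a), then $C\neq\emptyset$ and, by Lemma 2(iii), $\theta_-=0$. Lemma 3(iii) then shows that $z=z_{\theta_+}$ is fixed by $T$. Hence $(V_{\theta_+})$ says that $z=P_Fu$, and we are in Case 2.

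Take $(\sigma,K)=(\tau,F)$ in Case 1, and $(\sigma,K)=(\alpha,C)$ in Cases 2 and 3. Suppose that (10) fails, so that $S_j\ge\varepsilon>0$ along some short sequence. The numbers $\sigma(Q_j)$ are bounded (by Lemma 2(i) in Case 1), and $|S_j|$ is at most a constant multiple of $\sigma(Q_j)$. We may thus assume that $\sigma(Q_j)\to L\in(0,\infty)$, and that the conclusions of Lemma 5 hold with $m_j=\min Q_j$. In each case we derive the contradiction $\limsup S_j\le0$.

CASE 1. Put $a_j(t)=\alpha_{k_j(t)}/\tau_{k_j(t)}\in[0,1]$. Then

$$S_j=\int_0^L\big\langle a_j(t)(u-z)+(1-a_j(t))(Tz-z),\,X_j(t)-z\big\rangle\,dt+o(1).$$

We may assume that $a_j\rightharpoonup a$ in $L^2(0,L)$. For $0\le s<t\le L$, the integral of $a_j-\theta_+$ over $[s,t]$ is the sum of $\alpha_k-\theta_+\tau_k$ over a possibly empty block, plus at most two terms $\kappa(\alpha_k-\theta_+\tau_k)$ with $\kappa\in[0,1]$. All indices involved are at least $m_j$. Applying (2) to each of these parts gives $\int_s^t(a-\theta_+)\le0$. In the same way $\int_s^t(a-\theta_-)\ge0$. Therefore $\theta_-\le a\le\theta_+$ almost everywhere.

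Next we use Opial's argument [15]. Let $t$ be as in Lemma 5(ii), and let $q,q'$ be weak cluster points of $(X_j(t))_j$. They lie in $F\cap H_0$, so $\langle X_j(t),q-q'\rangle$ converges by Lemma 5(i). This forces $q=q'$. Thus, for almost every $t$, $X_j(t)$ converges weakly to some $X(t)\in F$.

By dominated convergence, $\langle u-z,X_j-z\rangle$ and $\langle Tz-z,X_j-z\rangle$ converge strongly in $L^2(0,L)$. Consequently

$$S_j\to\int_0^L\big\langle a(t)(u-z)+(1-a(t))(Tz-z),\,X(t)-z\big\rangle\,dt.$$

The inequality in $(V_\theta)$ is affine in $\theta$, so $z$ solves $(V_\theta)$ for every $\theta\in[\theta_-,\theta_+]$. Hence the integrand is nonpositive almost everywhere.

CASE 2. Since $Tz=z$,

$$S_j=\int_0^L\langle u-z,X_j(t)-z\rangle\,dt+o(1).\tag{12}$$

As $z=P_Fu$, Lemma 5(ii) gives $\limsup_j\langle u-z,X_j(t)-z\rangle\le0$ for almost every $t$. The integrands are uniformly bounded, so Fatou's lemma yields $\limsup S_j\le0$.

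CASE 3. Formula (12) holds again, now with $z=P_Cu$. Fix $t\in(0,L)$ at which all the functions $\phi_q$ are continuous. By Fatou's lemma, it suffices to show that every weak cluster point $q_1$ of $(X_j(t))_j$ belongs to $C$. Write $k_j=k_j(t)$ and pass to a subsequence with $x_{k_j+1}\rightharpoonup q_1$.

We have $\sum\gamma_n=\infty$, since otherwise $\Theta=\{1\}$. Let $l_j$ be the least integer for which $R_j=(k_j,l_j]$ satisfies $\gamma(R_j)\ge1$. Then $\gamma(R_j)\le2$, and $\theta_+=0$ implies $\alpha(R_j)\to0$.

We claim that, for any choice of indices $i_j\in[k_j,l_j+1]$,

$$\|x_{i_j}-q\|^2\to\phi_q(t)\qquad(q\in C\cap H_0).\tag{13}$$

Let $\delta>0$ be small. Since $\alpha_{k_j}+\alpha(R_j)\to0$, we have $k_j(t-\delta)+1\le i_j\le k_j(t+\delta)+1$ for large $j$. By (7), all cluster values of $\|x_{i_j}-q\|^2$ lie between

$$\phi_q(t+\delta)-2\delta\|u-q\|^2\qquad\text{and}\qquad\phi_q(t-\delta)+2\delta\|u-q\|^2.$$

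Letting $\delta\to0$ proves (13).

Summing (7) and using (13) with $q=z$, we get

$$D_j:=\sum_{k=k_j}^{l_j}d_k(z)\to0.$$

Put $\eta_j=\sqrt{D_j}+1/j$. After passing to a subsequence, one of the following alternatives holds for all $j$.

- *We have $\lambda_k>\eta_j$ for all $k\in R_j$.* Then $\sum_{k\in R_j}\gamma_k\|Tx_k-x_k\|^2\le D_j/\eta_j\le\eta_j$. As $\gamma(R_j)\ge1$, we can choose $i_j\in R_j$ with $Tx_{i_j}-x_{i_j}\to0$.
- *There is a first index $i_j\in R_j$ with $\lambda_{i_j}\le\eta_j$.* Then $\gamma_{i_j}\to1$. From $d_{i_j}(z)\to0$ we get $r_{i_j}\to0$ and $\|x_{i_j}-z\|^2-\|Tx_{i_j}-z\|^2\to0$. By (4) and (9), $Tx_{i_j}-x_{i_j}\rightharpoonup0$.

We may assume that $x_{i_j}\rightharpoonup q_2$. In both alternatives Lemma 3(ii) gives $Tq_2=q_2$. Since $r_{k_j}\to0$ and $r_{i_j-1}\to0$, Lemma 3(i) gives $q_1,q_2\in F$. Thus $q_2\in C\cap H_0$.

In both alternatives $\lambda_k>\eta_j$ for $k_j<k<i_j$, so the Cauchy–Schwarz inequality yields

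$$\sum_{k_j<k<i_j}\gamma_k\|Tx_k-x_k\|\le\sqrt{2\eta_j}\to0.$$

Sum (6) with $q=q_1$ over these indices, and apply (13) with $q=q_2$. This gives

$$\|x_{i_j}-q_1\|^2\le\|x_{k_j+1}-q_1\|^2+o(1),\qquad\|x_{i_j}-q_2\|^2=\|x_{k_j+1}-q_2\|^2+o(1).$$

Subtracting, we obtain $2\langle x_{i_j}-x_{k_j+1},q_2-q_1\rangle\le o(1)$. The left side tends to $2\|q_2-q_1\|^2$. Hence $q_1=q_2\in C$, as required. $\square$

**Corollary 7.** *Assume (H).*

(i) *If $\theta_->0$, then for any $A$ with $F\neq\emptyset$ and any nonexpansive $T$, the sequence (1) converges strongly if and only if $z_{\theta_-}=z_{\theta_+}$.*

(ii) *The sequence (1) converges strongly for all data $H,A,T,u,x_0$ with $F\neq\emptyset$ if and only if $\theta_-=\theta_+>0$.*

(iii) *Let $\limsup\gamma_n<1$. Then (1) converges strongly for all data with $C\neq\emptyset$ if and only if $\theta_-=\theta_+$.*

*Proof.* Part (i), and sufficiency in (ii) and (iii), follow from Theorem 6 and Lemma 2(iii). For necessity take $H=\mathbb R$, $A=0$ and $u=1$. The argument based on (11) uses neither (D) nor $C\ne\emptyset$, so any limit solves $(V_{\theta_-})$ and $(V_{\theta_+})$. For $T=0$ the only solution of $(V_\theta)$ is $\theta$, whence $\theta_-=\theta_+$. For $Tx=x+1$ the problem $(V_0)$ has no solution, whence $\theta_->0$ in (ii). $\square$

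Theorem 6 leaves out the case where $C=\emptyset$ and (D) fails. The next result shows that this omission is unavoidable for a criterion of this form.

**Theorem 8.** *Assume (H) with $e_n=0$, and suppose that (D) fails. Let $H=\mathbb R^2$, $b=(1,0)$, $Tx=x+b$ and $u=x_0=0$. There is a proper lower semicontinuous convex function $f$ with compact domain such that, for $A=\partial f$, the origin solves $(V_\theta)$ for every $\theta\in[0,1]$, but $(x_n)$ does not converge to a point of $F$. If $\gamma_n/\beta_n\to0$, then $(x_n)$ does not converge at all.*

*Proof.* The iteration reads $x_{n+1}=J_{\beta_n}((1-\alpha_n)x_n+\gamma_nb)$. Let $\iota$ be the indicator function of the closed unit disc.

CASE 1: $\gamma_n/\beta_n\not\to0$. Take $f=\iota+\frac12\|\cdot\|^2$, so that $F=\{0\}$. Then $x_n=\xi_nb$ with $\xi_n\ge0$, and

$$\xi_{n+1}=\min\Big\{1,\frac{(1-\alpha_n)\xi_n+\gamma_n}{1+\beta_n}\Big\}\ge\frac{\beta}{1+\beta}\cdot\frac{\gamma_n}{\beta_n}.$$

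Hence $x_n\not\to0$.

CASE 2: $\gamma_n/\beta_n\to0$ and $\Gamma=\infty$. For $i\ge1$, let $K_i$ be the triangle with vertices $(0,1)$, $(0,-1)$ and $q_i=(4^{-i},(-1)^i/2)$. The horizontal section of $K_i$ at the height of $q_{i+1}$ is $[0,4^{-i}/3]$, so $K_{i+1}\subset K_i$. For summable positive numbers $\varepsilon_l$, chosen below, put

$$f_i=\iota+\sum_{l=1}^i\varepsilon_l\operatorname{dist}(\cdot,K_l),\qquad f=\iota+\sum_{l=1}^\infty\varepsilon_l\operatorname{dist}(\cdot,K_l).$$

For $A=\partial f$ we have $F=\bigcap K_l=\{0\}\times[-1,1]$. This segment is orthogonal to $b$, so the origin solves every $(V_\theta)$.

Let $(x_n^i)_n$ be the iterates for $\partial f_i$. We claim that $x^i_n=q_i$ for infinitely many $n$. The vertex $q_i$ is the unique maximizer of $\langle b,\cdot\rangle$ on the triangle $K_i$. Hence the normal cone of $K_i$ at $q_i$ contains the closed ball with centre $b$ and some radius $\kappa\in(0,1]$. Every vector of this cone with norm at most $\varepsilon_i$ belongs to $\partial f_i(q_i)$.

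So once $2\gamma_n/\beta_n\le\varepsilon_i$, the resolvent $(I+\beta_n\partial f_i)^{-1}$ maps the closed ball with centre $q_i+\gamma_nb$ and radius $\kappa\gamma_n$ to $q_i$. By nonexpansiveness and $\|x_n^i\|\le1$,

$$\|x_{n+1}^i-q_i\|\le\max\{0,\ \|x_n^i-q_i\|+\alpha_n-\kappa\gamma_n\}$$

for all large $n$. Take $(Q_j)$ from Lemma 2(ii). If $j$ is large and $x_{k+1}^i\neq q_i$ for all $k\in Q_j$, summation gives $0<2+\alpha(Q_j)-\kappa\gamma(Q_j)$, which is false. This proves the claim.

Now set $\varepsilon_1=1$ and $N_0=0$. Given $\varepsilon_1,\dots,\varepsilon_i$, choose $N_i>N_{i-1}$ with $x_{N_i}^i=q_i$, and put

$$\varepsilon_{i+1}=2^{-i}\Big(1+\sum_{n<N_i}\beta_n\Big)^{-1}.$$

The function $f$ is the sum of $f_i$ and a convex function with Lipschitz constant $\ell_i=\sum_{l>i}\varepsilon_l$. By the subdifferential sum rule, for every $w$ there is $v$ with $\|v\|\le\ell_i$ such that

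$$(I+\beta_n\partial f)^{-1}w=(I+\beta_n\partial f_i)^{-1}(w-\beta_nv).$$

Hence $\|x_{n+1}-x_{n+1}^i\|\le\|x_n-x_n^i\|+\beta_n\ell_i$, and

$$\|x_{N_i}-q_i\|\le\ell_i\sum_{n<N_i}\beta_n\le2^{1-i}.$$

Thus both $(0,\frac12)$ and $(0,-\frac12)$ are cluster points of $(x_n)$. $\square$

If $A$ is replaced in these examples by the normal cone operator of $F$, the zero set is unchanged and $x_n\equiv0$. So when (D) fails, the parameters together with $F,T,u,x_0$ do not determine whether (1) converges to a zero of $A$.

**Remark 9.** The following examples illustrate Theorem 6.

(i) Let $\alpha_n=1/(n+3)$ and $\gamma_n=(1+(-1)^n)\alpha_n$. The ratio $\gamma_n/\alpha_n$ has no limit, but $\gamma(Q_j)-\alpha(Q_j)\to0$ along every receding sequence. Hence $\theta_\pm=\frac12$, and $x_n\to z_{1/2}$ for every $A$ with $F\ne\emptyset$ and every nonexpansive $T$.

(ii) Let $H=\mathbb R$, $F=[0,1]$, $u=0$ and $Tx=x+1$, so that $z_\theta=\min\{1,(1-\theta)/\theta\}$. If $0<\theta_-<\theta_+$, the method converges exactly when $\theta_+\le\frac12$. Its limit is then $1$, whereas $P_Fu=0$.

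(iii) Condition (9) can fail, in line with Suzuki's counterexample for Halpern's iteration [17]. Take $H=\mathbb R$, $A=0$, $T=-I$, $u=1$, $x_0=-1$ and $\lambda_n=e_n=0$. Let $\alpha_n=1/(n+2)$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $\theta_+=0$ and $x_n=(-1)^{n+1}$.

**Remark 10.** Part (c) of Theorem 6 contains [2, Theorem 6] and is essentially implicit in its proof. The new assertions are (a), (b) and the equivalence of weak and strong convergence. For $A=0$ and $C\neq\emptyset$, under (H), part (b) covers the condition $\liminf\lambda_n\gamma_n>0$ of [8], and it also allows $\gamma_n$ to tend to zero or to vanish infinitely often. Condition (9) follows from the hypothesis $\|x_n-Tx_n\|\to0$ of [5]. It is an analogue of the weak asymptotic regularity by which Bruck [3] characterized weak convergence of the iterates of a nonexpansive map with a fixed point.

## REFERENCES

[1] O. A. Boikanyo and G. Moroşanu, *Four parameter proximal point algorithms*, Nonlinear Anal. 74 (2011), 544–555.

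[2] O. A. Boikanyo and G. Moroşanu, *A generalization of the regularization proximal point method*, manuscript, Central European University, Budapest.

[3] R. E. Bruck, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math. 29 (1978), 1–16.

[4] F. Cianciaruso, G. Marino, L. Muglia and Y. Yao, *On a two-step algorithm for hierarchical fixed point problems and variational inequalities*, J. Inequal. Appl. 2009, Article ID 208692.

[5] N. Dumitru and L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798 (2026).

[6] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403–419.

[7] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory 106 (2000), 226–240.

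[8] C. Kanzow and Y. Shehu, *Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces*, Comput. Optim. Appl. 67 (2017), 595–620.

[9] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[10] N. Lehdili and A. Moudafi, *Combining the proximal algorithm and Tikhonov regularization*, Optimization 37 (1996), 239–252.

[11] P. E. Maingé and A. Moudafi, *Strong convergence of an iterative method for hierarchical fixed-point problems*, Pac. J. Optim. 3 (2007), 529–538.

[12] G. Marino and H. K. Xu, *Explicit hierarchical fixed point approach to variational inequalities*, J. Optim. Theory Appl. 149 (2011), 61–78.

[13] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle 4 (1970), Sér. R-3, 154–158.

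[14] G. Moroşanu, *Nonlinear Evolution Equations and Applications*, Reidel, Dordrecht, 1988.

[15] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877–898.

[17] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math. (Basel) 92 (2009), 602–613.

[18] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. 147 (2010), 27–41.

[19] F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim. 54 (2012), 485–491.

[20] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) 66 (2002), 240–256.

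[21] H. K. Xu, *A regularization method for the proximal point algorithm*, J. Global Optim. 36 (2006), 115–125.
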